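\documentclass[reqno]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ww}{\mathbf{W}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\dbar}{\bar\partial}
\numberwithin{equation}{section}

\begin{document}

\title[A universal rate of balancing]{The Kirwan-Ness flow balances every deep linear network at a universal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how long balancing in the deep linear network (DLN) can be delayed by a bad choice of initial weights, widths and loss. For the gradient flow of the squared moment map, the answer depends only on the depth $N$. The moments satisfy the sharp bounds $-(N-k)\leq 4t\,G_k(t)\leq k$, even while the network is trained. Without training, the weights are within $2N^{3/2}t^{-1/2}$ of a balanced limit in operator norm, at any rank and at finite or infinite width. On a fiber of full rank the convergence is exponential, with a sharp exponent and a prefactor that is independent of the initial condition.

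We also find the best constant for every feed-forward architecture when the widths and numbers of channels are unrestricted. It solves a Bellman equation on the graph of layers, and skip connections of length two raise it from $N-1$ to a Fibonacci number minus one. For a linear system the best constant is the dimension of the state.
\end{abstract}

\maketitle

\section{Overview}
\subsection{The main results}
This paper studies a balancing flow for the DLN introduced by Lindsey and Menon~\cite{LM}. We show that it forgets its initial condition at a rate determined by the architecture alone.

A DLN of depth $N\geq 2$ is a tuple $\ww=(W_N,\ldots,W_1)$ of bounded operators $W_k:\HH_{k-1}\to\HH_k$ between real or complex Hilbert spaces. The widths $\dim\HH_k$ may be unequal or infinite. The end-to-end matrix is $X=W_N\cdots W_1$, and the fiber $\mathcal{F}_X$ is the set of networks with this product. The moments are
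\begin{equation}
G_k=W_kW_k^*-W_{k+1}^*W_{k+1},\quad 1\leq k\leq N-1,
\end{equation}
and we set $G_0=G_N=0$. A network is balanced if $\bfG=(G_{N-1},\ldots,G_1)$ vanishes. We write $\|\cdot\|$ for the operator norm, or for its maximum over a tuple, and we identify scalars with multiples of the identity.

The \emph{Kirwan-Ness flow} is the cubic system
\begin{equation}
\label{eq:kn}
\dot W_k=2(W_kG_{k-1}-G_kW_k),\quad 1\leq k\leq N.
\end{equation}
At finite width it is the gradient flow of $\tfrac12\sum_k\Tr\, G_k^2$. Lindsey and Menon derive~\eqref{eq:kn} and show, without a rate, that each solution tends to a balanced network. They compare it with the flow of the $L^2$ regularizer, for which they prove that $\bfG(t)=e^{-2t}\bfG(0)$. The fibers are unbounded, so the time that the $L^2$ flow needs to reach a given tolerance can be made as long as one likes. Can the Kirwan-Ness flow be delayed in the same way?

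We allow training to interfere as well. Consider
\begin{equation}
\label{eq:forced}
\dot W_k=2(W_kG_{k-1}-G_kW_k)+F_k,
\end{equation}
where the forcing is continuous in time and $F_kW_k^*=W_{k+1}^*F_{k+1}$ for $1\leq k\leq N-1$. By the chain rule, $F_k=-\nabla_{W_k}E(t,X)$ has this property for every $C^1$ loss $E$.

\begin{theorem}
\label{thm:main}
Every solution to~\eqref{eq:forced} that starts at time $0$ satisfies
\begin{equation}
\label{eq:main}
-\frac{N-k}{4t}\leq G_k(t)\leq\frac{k}{4t},\quad 1\leq k\leq N-1,
\end{equation}
for all $t>0$ in its interval of existence. Neither bound can be improved for any $k$ or $t$, even at width one and without forcing.
\end{theorem}

This does not yet control the weights. Inserting~\eqref{eq:main} in~\eqref{eq:kn} bounds the speed by $N\|\ww\|/t$, which depends on the initial condition and is not integrable. In fact the two terms in~\eqref{eq:kn} nearly cancel.

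\begin{theorem}
\label{thm:weights}
Every solution to~\eqref{eq:kn} exists for all $t\geq 0$ and converges in norm to a balanced network $\ww_\infty$ in the same fiber. For $t>0$,
\begin{equation}
\label{eq:weights}
\|\dot\ww(t)\|\leq\left(\frac Nt\right)^{3/2},\qquad \|\ww(t)-\ww_\infty\|\leq\frac{2N^{3/2}}{\sqrt t}.
\end{equation}
For each $N$ and $t$, some solution of width one has $\|\dot\ww(t)\|\geq\frac1{64}\left(\frac{N-1}{t}\right)^{3/2}$.
\end{theorem}

The gauge orbit of $\ww$ consists of the networks $(A_kW_kA_{k-1}^{-1})_k$, where the $A_k$ are invertible and $A_0$ and $A_N$ are the identity. In finite dimensions the closure of an orbit contains a balanced point, as one sees by minimizing the $L^2$ norm~\cite{KN}. At infinite width there is no compactness and this norm is usually infinite, but the conclusion survives.

\begin{corollary}
\label{cor:kn}
The norm closure of the gauge orbit of any network $\ww$ contains a balanced network $\ww_\infty$ with $\|\ww-\ww_\infty\|\leq 7N\|\bfG(\ww)\|^{1/2}$.
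\end{corollary}

The power of $t$ in~\eqref{eq:weights} is attained on the fiber $X=0$. On the fibers of full rank studied in~\cite{LM}, it gives way to exponential decay at a time that is the same for all initial conditions.

\begin{theorem}
\label{thm:exp}
Assume that all widths equal $d<\infty$ and that $X$ has full rank. Set
\[
\lambda=\sigma_{\min}(X)^{2/N},\qquad \omega=16\lambda\sin^2\frac{\pi}{2N}.
\]
Every solution to~\eqref{eq:kn} in $\mathcal{F}_X$ satisfies, for $t\geq N^2/\lambda$,
\begin{gather}
\label{eq:exp1}
\|\bfG(t)\|\leq\frac{4\lambda}{N}\,e^{-4\lambda t/N^2},\\
\label{eq:exp2}
\|\bfG(t)\|+\sqrt\lambda\,\|\ww(t)-\ww_\infty\|\leq C_N\lambda e^{-\omega t},
\end{gather}
where $C_N$ depends only on $N$. The exponent $\omega$ is optimal on every such fiber.
\end{theorem}

\subsection{Skip connections and linear systems}
\label{subsec:arch}
The numbers $k$ and $N-k$ in~\eqref{eq:main} are the distances from layer $k$ to the input and to the output. For other architectures the best constants need not be lengths of paths.

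An \emph{architecture} is a finite directed graph, with loops allowed, whose vertices (layers) are either \emph{hidden} or \emph{visible}. We assume that each hidden vertex has an incoming and an outgoing arrow. A \emph{network} assigns a Hilbert space $\HH_v$ to each vertex and a finite family of bounded operators $W_e:\HH_u\to\HH_v$ to each arrow $u\to v$. We call these operators \emph{channels} and write $e:u\to v$. For example, a convolutional layer has one such operator for each position of its filter. The moments are zero at visible vertices, and at a hidden vertex
\begin{equation}
G_v=\sum_{e:u\to v}W_eW_e^*-\sum_{e:v\to w}W_e^*W_e.
\end{equation}
Here and below $v$ is fixed in such sums. The forced Kirwan-Ness flow is
\begin{equation}
\label{eq:general}
\dot W_e=2(W_eG_u-G_vW_e)+F_e,\quad e:u\to v,
\end{equation}
where $F$ is continuous and
\begin{equation}
\label{eq:admissible}
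\sum_{e:u\to v}F_eW_e^*=\sum_{e:v\to w}W_e^*F_e\quad\text{for every hidden }v.
\end{equation}
Condition~\eqref{eq:admissible} holds for the gradient of any loss that is invariant under changes of basis in the hidden layers. The DLN is the chain $0\to1\to\cdots\to N$ with visible endpoints and one channel on each arrow.

Consider nonnegative functions $h$ on the vertices that vanish on the visible ones. Set $a_v=\max_{u\to v}h_u$ and $b_v=\max_{v\to w}h_w$, and impose the inequalities
\begin{equation}
\label{eq:bellman}
h_v\geq\max\left(a_v+1,\frac{a_v+b_v}{2}\right)\quad\text{for every hidden }v.
\end{equation}

\begin{theorem}
\label{thm:arch}
Assume that there is no directed cycle of hidden vertices. Then \eqref{eq:bellman} has a least solution $h$, and $h_v$ is the smallest constant such that
\begin{equation}
\label{eq:arch}
G_v(t)\leq\frac{h_v}{4t}
\end{equation}
for all solutions to~\eqref{eq:general}, with any widths and any numbers of channels. If instead $v$ lies on a directed cycle of hidden vertices, there is no such constant. Both assertions remain true if we consider only $F=0$ and finite widths.
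\end{theorem}

Replacing each $W_e$ by $W_e^*$ reverses the arrows and changes the sign of $\bfG$, while preserving~\eqref{eq:general} and~\eqref{eq:admissible}. We call this symmetry \emph{reversal}. It turns upper bounds into lower bounds.

\begin{remark}
Add the skip connections $k\to k+2$ to the chain. Put $m_k=h_k-h_{k-1}$ for $1\leq k\leq N-1$ and $m_k=0$ for $k\geq N$. Then~\eqref{eq:bellman} becomes $m_k\geq\max(1,m_{k+1}+m_{k+2})$. The least solution is $m_k=\Phi_{N-k}$, where $\Phi_1=\Phi_2=1,\ \Phi_3=2,\ldots$ are the Fibonacci numbers. Thus $h_{N-1}=\Phi_{N+1}-1$. If all arrows $j\to k$ with $j<k$ are present, the same calculation gives $h_{N-1}=2^{N-2}$.
\end{remark}

Balancedness in the DLN is compared in~\cite{LM} with Helmke's norm balancing of a linear system $\dot x=Ax+Bu$, $y=Cx$~\cite{Helmke}. Such a system is a network with one hidden vertex and a loop, and its moment is $G=AA^*-A^*A+BB^*-C^*C$. Here the dimension of the state takes the place of the depth.

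\begin{theorem}
\label{thm:systems}
Consider a network of finite widths, on any architecture, whose hidden widths sum to $n$. Every solution to~\eqref{eq:general} satisfies $\|\bfG(t)\|\leq n/(4t)$. The constant $n$ is optimal for linear systems with an $n$-dimensional state.
\end{theorem}

\subsection{Moment map flows, deep learning and diffusion}
\subsubsection{Geometric invariant theory}
The flow of the squared moment map goes back to Kirwan and Ness~\cite{Kirwan,Ness}. Its convergence is usually proved with the \L{}ojasiewicz inequality~\cite{Lerman,Woodward}. A homogeneous inequality of Neeman's type~\cite{Neeman,Fisher} gives $\|\bfG(t)\|\leq C/t$ for a fixed finite-dimensional representation, with a constant that depends on the representation.

For quivers, Harada and Wilkin identify the limit~\cite{HW}. Haiden, Katzarkov, Kontsevich and Pandit use a comparison principle to find the asymptotics of each trajectory up to a bounded error~\cite{HKKP}; see also Lam~\cite{Lam}. The scalar system~\eqref{eq:lv} and self-similar solutions like~\eqref{eq:selfsimilar} appear in~\cite[\S2]{HKKP}. These results describe a fixed representation as $t\to\infty$. Our estimates hold at every time, with constants that are explicit and, for feed-forward networks, independent of the dimension.

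\subsubsection{Normal operators and Yang-Mills theory}
For a single loop the flow is Haagerup's equation. Its solutions converge to normal matrices~\cite{NS,Izumi}. Izumi also studies such flows on Hilbert space, where he obtains global existence but finds that convergence can fail~\cite[\S4]{Izumi}. We prove Theorem~\ref{thm:weights} by reflecting the DLN into a solution to Haagerup's equation. Pfaff and Uhlenbeck use the analogous reflection to relate the formal infinite-depth limit of the DLN to Yang-Mills theory on a torus~\cite{PU}.

\subsubsection{Deep learning}
The squared imbalance is a standard penalty in two-factor matrix recovery~\cite{Tu}, and its use at large depth is advocated in~\cite{PU}. Razin and Cohen show that a network whose moments are small in trace norm is close to a balanced one in Frobenius norm, though with a different end-to-end matrix~\cite{RC}. Corollary~\ref{cor:kn} uses operator norms and stays in the fiber.

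\subsubsection{Parabolic equations}
Our methods are borrowed from diffusion. The moments satisfy a heat equation of Lindblad form~\cite{Lindblad}, and the use of a maximum principle for a moment map follows Donaldson~\cite{Donaldson}. Theorem~\ref{thm:main} is an operator analogue of the Aronson-B\'enilan and Li-Yau estimates~\cite{AB,LY}. As in the work of B\'enilan and Crandall~\cite{BC}, it comes from a scaling symmetry. Theorem~\ref{thm:weights} uses Bernstein's method, in which the moments bound the curvature term of a Bochner formula.

\subsection{Organization of the paper}
Section~\ref{sec:heat} establishes the maximum principle and Theorem~\ref{thm:main}. Theorems~\ref{thm:weights} and~\ref{thm:exp} are proved in Sections~\ref{sec:weights} and~\ref{sec:exp}. Section~\ref{sec:arch} treats other architectures. We close with a consequence for training and two open questions.

\section{A heat equation for the moments}
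\label{sec:heat}
\subsection{The Laplacian of a network}
We work with a general architecture. Let $Z=(Z_v)$ be a tuple of operators on the hidden spaces, extended by zero to the visible ones. With $\{A,B\}=AB+BA$, define for hidden $v$
\begin{equation}
\label{eq:laplacian}
\begin{split}
(\Delta Z)_v={}&\sum_{e:u\to v}\left(W_eZ_uW_e^*-\tfrac12\{W_eW_e^*,Z_v\}\right)\\
&+\sum_{e:v\to w}\left(W_e^*Z_wW_e-\tfrac12\{W_e^*W_e,Z_v\}\right).
\end{split}
\end{equation}
Along a solution to~\eqref{eq:general} this operator depends on time. We write $\square=\partial_t-4\Delta$.

\begin{lemma}
\label{le:heat}
The moments satisfy $\square\bfG=0$.
\end{lemma}
\begin{proof}
For $e:u\to v$ and for $e:v\to w$ respectively,
\begin{align*}
\tfrac{d}{dt}(W_eW_e^*)&=4W_eG_uW_e^*-2\{W_eW_e^*,G_v\}+F_eW_e^*+W_eF_e^*,\\
\tfrac{d}{dt}(W_e^*W_e)&=-4W_e^*G_wW_e+2\{W_e^*W_e,G_v\}+W_e^*F_e+F_e^*W_e.
\end{align*}
Sum over $e$ and subtract. The forcing cancels by~\eqref{eq:admissible} and its adjoint.
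\end{proof}

For the unforced DLN this is the evolution equation for $\bfG$ found in~\cite{LM}. It is not closed, because $\Delta$ involves the weights. The next lemma needs only their continuity.

\begin{lemma}
\label{le:max}
Let $Z(t)$ be self-adjoint and $C^1$ on $[t_0,t_1]$, with $Z(t_0)\geq0$. Assume that $(\square Z)_v\geq-c_v(t)Z_v$ for some continuous real functions $c_v$. Then $Z(t)\geq0$ on $[t_0,t_1]$.
\end{lemma}
\begin{proof}
The hypothesis says that $\dot Z=-LZ-ZL+\Psi_t(Z)+R$, where $R(t)\geq0$ is continuous and
\begin{align*}
L_v&=\tfrac12c_v+2\sum_{e:u\to v}W_eW_e^*+2\sum_{e:v\to w}W_e^*W_e,\\
\Psi_t(Z)_v&=4\sum_{e:u\to v}W_eZ_uW_e^*+4\sum_{e:v\to w}W_e^*Z_wW_e.
\end{align*}
Let $U(t,s)$ solve $\partial_tU=-L(t)U$ with $U(s,s)=1$. Then
\[
Z(t)=U(t,t_0)Z(t_0)U(t,t_0)^*+\int_{t_0}^tU(t,s)\big(\Psi_s(Z(s))+R(s)\big)U(t,s)^*\,ds.
\]
This linear Volterra equation has a bounded kernel, so its Picard iterates, started from zero, converge in norm to $Z$. Each iterate is nonnegative because $\Psi_s$ preserves positivity.
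\end{proof}

When the entries of $\psi$ are scalars, formula~\eqref{eq:laplacian} reduces to
\begin{equation}
\label{eq:scalar}
(\Delta\psi)_v=\sum_{e:u\to v}(\psi_u-\psi_v)W_eW_e^*+\sum_{e:v\to w}(\psi_w-\psi_v)W_e^*W_e.
\end{equation}
In particular, $\Delta\psi\leq0$ if $\psi$ is a nonnegative constant on the hidden vertices. Applying Lemma~\ref{le:max} to $\|\bfG(t_0)\|\pm\bfG(t)$, we find that
\begin{equation}
\label{eq:monotone}
\gamma(t):=\|\bfG(t)\|\quad\text{is nonincreasing.}
\end{equation}

\subsection{A barrier that does not depend on the weights}
Suppose that $\psi$ increases by one along every arrow at $v$. Then the right-hand side of~\eqref{eq:scalar} is exactly $-G_v$, however large the weights may be. The inequalities~\eqref{eq:bellman} retain a one-sided form of this identity.

\begin{lemma}
\label{le:barrier}
If $h$ is a finite solution to~\eqref{eq:bellman}, then every solution to~\eqref{eq:general} satisfies $G_v(t)\leq h_v/(4t)$.
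\end{lemma}
\begin{proof}
Put $m_v=h_v-a_v\geq1$. If $u\to v$, then $h_u-h_v\leq-m_v$. If $v\to w$, then $h_w-h_v\leq b_v-h_v\leq m_v$. Hence $(\Delta h)_v\leq-m_vG_v$ by~\eqref{eq:scalar}. Let $\psi=h/(4t)$ and $Z=\psi-\bfG$. By Lemma~\ref{le:heat},
\[
(\square Z)_v\geq\frac{m_vG_v-\psi_v}{t}=\frac{(m_v-1)\psi_v}{t}-\frac{m_v}{t}Z_v\geq-\frac{m_v}{t}Z_v.
\]
Since $h_v\geq1$, we have $Z(t_0)\geq0$ for all sufficiently small $t_0>0$. Now apply Lemma~\ref{le:max}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the chain, the function $h_k=k$, $1\leq k\leq N-1$, solves~\eqref{eq:bellman}. Lemma~\ref{le:barrier} gives the upper bound, and reversal gives the lower bound.

At width one, write $u_k=|W_k|^2$ and $g_k=G_k$. Then~\eqref{eq:kn} becomes
\begin{equation}
\label{eq:widthone}
\dot u_k=4u_k(g_{k-1}-g_k),\quad 1\leq k\leq N.
\end{equation}
For each $\tau>0$ it has the solution
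\begin{equation}
\label{eq:selfsimilar}
u_N=0,\qquad u_k=\sum_{j=k}^{N-1}\frac{j}{4(t+\tau)},\qquad g_k=\frac{k}{4(t+\tau)},\quad 1\leq k\leq N-1.
\end{equation}
Letting $\tau\to0$ shows that the upper bound is sharp. So is the lower bound, by reversal.
\end{proof}

\section{Convergence of the weights}
\label{sec:weights}
In this section and the next, $\ww(t)$ solves~\eqref{eq:kn}. The vector field is polynomial on a Banach space, so solutions exist locally. They are global because $\|\dot\ww\|\leq4\gamma(0)\|\ww\|$ by~\eqref{eq:monotone}. If $\dot A_k=-2G_kA_k$ and $A_k(0)=1$, then $W_k(t)=A_k(t)W_k(0)A_{k-1}(t)^{-1}$. Thus the solution stays in its gauge orbit and $X$ is constant.

\subsection{Reflection of the network}
We remove the visible layers by closing the chain into a cycle:
\[
\HH_0\xrightarrow{W_1}\HH_1\to\cdots\xrightarrow{W_N}\HH_N\xrightarrow{W_N^*}\HH_{N-1}\to\cdots\to\HH_1\xrightarrow{W_1^*}\HH_0.
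\]
Identify the two copies of $\HH_0$, and let $T$ be the resulting cyclic shift on the direct sum of these $2N$ spaces. Set
\[
K=TT^*-T^*T,\qquad V=[K,T].
\]
The operator $K$ is block diagonal, with blocks
\[
0,\ G_1,\ \ldots,\ G_{N-1},\ 0,\ -G_{N-1},\ \ldots,\ -G_1.
\]
Therefore equation~\eqref{eq:kn} and its adjoint together say that
\begin{equation}
\label{eq:haagerup}
\dot T=-2V,\qquad\text{with}\quad\|K\|=\|\bfG\|,\quad\|\dot\ww\|=2\|V\|.
\end{equation}
This is the flow~\eqref{eq:general} for one hidden vertex with a loop. In the next subsection $\Delta$ and $\square$ refer to that architecture. In particular, $\square K=0$, $\Delta1=0$, and Lemma~\ref{le:max} applies.

\subsection{A gradient estimate}
Define the derivations $\partial A=[A,T]$ and $\dbar A=[A,T^*]$. Note that $(\partial A)^*=-\dbar(A^*)$. Expanding the commutators gives
\begin{equation}
\label{eq:kahler}
\Delta A=-\tfrac12(\partial\dbar+\dbar\partial)A,\qquad(\partial\dbar-\dbar\partial)A=[K,A].
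\end{equation}
The Leibniz rule then yields
\begin{equation}
\label{eq:product}
\square(A^*A)=(\square A)^*A+A^*\square A-4(\partial A)^*\partial A-4(\dbar A)^*\dbar A.
\end{equation}
The velocity is the gradient of the moment, in the sense that $V=\partial K$. It satisfies the following Bochner formula.

\begin{lemma}
\label{le:bochner}
$\square V=-4[K,V]$.
\end{lemma}
\begin{proof}
Since $[K,K]=0$, equation~\eqref{eq:kahler} gives $\dot K=4\Delta K=-4\dbar\partial K=-4\dbar V$. Hence
\[
\dot V=[\dot K,T]+[K,\dot T]=-4\partial\dbar V-2[K,V].
\]
By~\eqref{eq:kahler} again, $-4\partial\dbar V=4\Delta V-2[K,V]$.
\end{proof}

The coefficient on the right is controlled by $\|K\|$ and not by $\|T\|$. For this reason the size of the weights does not enter the next estimate.

\begin{lemma}
\label{le:bernstein}
Assume that $t_0\geq0$, $\delta>0$ and $32\,\delta\,\gamma(t_0)\leq1$. Then
\[
\|\dot\ww(t_0+\delta)\|\leq\gamma(t_0)\sqrt{2/\delta}.
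\]
\end{lemma}
\begin{proof}
Write $\gamma_0=\gamma(t_0)$, so that $\|K(t)\|\leq\gamma_0$ for $t\geq t_0$. Let $S=V^*V+VV^*$. Equation~\eqref{eq:product} with $A=K$ gives $\square(K^2)=-4S$. With $A=V$ and $A=V^*$, together with Lemma~\ref{le:bochner}, it gives
\[
\square S\leq-8V^*KV+8VKV^*+4\{K,V^*V-VV^*\}\leq16\gamma_0\|S\|.
\]
Indeed, the first two terms sum to at most $8\gamma_0S$, and $-S\leq V^*V-VV^*\leq S$.

Let $M$ be the maximum of $(t-t_0)\|S(t)\|$ on $[t_0,t_0+\delta]$, and put
\[
Y=(t-t_0)S+\tfrac14K^2.
\]
On this interval $\square Y=(t-t_0)\square S\leq16\gamma_0M$. Also $Y(t_0)\leq\gamma_0^2/4$. By Lemma~\ref{le:max},
\[
0\leq(t-t_0)S\leq Y\leq\tfrac14\gamma_0^2+16\gamma_0M(t-t_0)\leq\tfrac14\gamma_0^2+\tfrac12M.
\]
Thus $M\leq\gamma_0^2/2$. Since $\delta\|V(t_0+\delta)\|^2\leq M$, the lemma follows from~\eqref{eq:haagerup}.
\end{proof}

\subsection{The speed of the flow}
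\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Fix $t>0$ and let $\delta=t/(8N)$. By Theorem~\ref{thm:main},
\[
\gamma(t-\delta)\leq\frac{N-1}{4(t-\delta)}\leq\frac{N}{4t}=\frac1{32\delta}.
\]
Lemma~\ref{le:bernstein} gives $\|\dot\ww(t)\|\leq\frac N{4t}\sqrt{16N/t}=(N/t)^{3/2}$. Integration shows that $\ww(t)$ converges in norm and proves~\eqref{eq:weights}. The limit has the same end-to-end matrix, and it is balanced by Theorem~\ref{thm:main}.

For the lower bound we perturb~\eqref{eq:selfsimilar}. Solve~\eqref{eq:widthone} with $g_k(0)=k/4$ for $1\leq k\leq N-1$ and $u_N(0)=\eta\geq0$. The moments stay nonnegative by Lemma~\ref{le:max}, so $\dot u_N=4u_Ng_{N-1}\geq0$. The value $u_N(1)$ is continuous in $\eta$, vanishes when $\eta=0$, and is at least $\eta$. We may therefore choose $\eta>0$ so that $u_N(1)=(N-1)/64$.

Let $z_k=k-4(t+1)g_k$ for hidden $k$. Then $z(0)=0$. By~\eqref{eq:scalar} for the chain, $(\square z)_k$ is zero for $k<N-1$ and equals $4Nu_N$ for $k=N-1$. Lemma~\ref{le:max} gives
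\[
z_k(t)\leq4N\int_0^tu_N(s)\,ds.
\]
As long as $t\leq1$ and $z_{N-1}\leq(N-1)/2$, we have $g_{N-1}\geq(N-1)/16$. Hence $\dot u_N\geq(N-1)u_N/4$, and
\[
z_{N-1}(t)\leq\frac{16N}{N-1}\big(u_N(t)-\eta\big)<32\,u_N(1)=\frac{N-1}2.
\]
By continuity these bounds persist up to $t=1$. At that time $|\dot W_N|=2\sqrt{u_N}\,g_{N-1}\geq(N-1)^{3/2}/64$. The scaling symmetry $\ww(t)\mapsto c\,\ww(c^2t)$ moves this example to any other time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kn}]
Start the flow at $\ww$. We may assume that $\varepsilon=\gamma(0)>0$. By Lemma~\ref{le:bernstein}, the speed is at most $\varepsilon\sqrt{2/t}$ for $t\leq1/(32\varepsilon)$ and at most $8\varepsilon^{3/2}$ afterwards. Use these bounds until $t=N/(4\varepsilon)$, and then use~\eqref{eq:weights}. The length of the trajectory is at most $(\tfrac12+2N+4N)\sqrt\varepsilon$.
\end{proof}

\section{Exponential convergence on a fiber}
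\label{sec:exp}
We now assume the hypotheses of Theorem~\ref{thm:exp}, so that every $W_k$ is invertible. Once the moments are small, the Laplacian of the chain is uniformly elliptic.

\begin{lemma}
\label{le:elliptic}
If $\ww\in\mathcal{F}_X$ and $\gamma=\|\bfG(\ww)\|$, then $W_k^*W_k\geq\lambda-N\gamma$ for all $k$.
\end{lemma}
\begin{proof}
Let $\lambda_k=\sigma_{\min}(W_k)^2$. This is the least eigenvalue of both $W_k^*W_k$ and $W_kW_k^*$, so $|\lambda_k-\lambda_{k+1}|\leq\gamma$. We next use a ratio argument that is applied to the largest singular value in~\cite{Sharpness}. Given $y_0\neq0$, put $y_k=W_ky_{k-1}$ and $\rho_k=|y_k|^2/|y_{k-1}|^2$. Since $|y_k|^2=\langle W_k^*y_k,y_{k-1}\rangle$, we have $|W_k^*y_k|^2\geq\rho_k|y_k|^2$. It follows that $\rho_{k+1}\geq\rho_k-\gamma$. Therefore
\[
\lambda\leq\Big(\prod_{k=1}^N\rho_k\Big)^{1/N}\leq\frac1N\sum_{k=1}^N\rho_k\leq\rho_N+\frac{N-1}2\gamma.
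\]
The vector $y_{N-1}$ is arbitrary, so $\lambda_N\geq\lambda-\frac{N-1}2\gamma$. By reversal the same is true of $\lambda_1$. Every index $k$ is within $(N-1)/2$ of $1$ or $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $p_0,\ldots,p_N$ be scalars with $p_0=0\leq p_N$, and restrict $p$ to the hidden vertices. Substituting $W_kW_k^*=W_{k+1}^*W_{k+1}+G_k$ in~\eqref{eq:scalar} gives
\begin{equation}
\label{eq:second}
(\Delta p)_k\leq(p_{k+1}-2p_k+p_{k-1})W_{k+1}^*W_{k+1}-(p_k-p_{k-1})G_k,
\end{equation}
with equality if $p_N=0$. Let $t_0=N^2/(2\lambda)$. For $t\geq t_0$ we have $\gamma(t)\leq\lambda/(2N)$ by Theorem~\ref{thm:main}, and hence $W_k^*W_k\geq\lambda/2$ by Lemma~\ref{le:elliptic}.

\emph{Step 1: the explicit bound.} Take $p_k=k(2N-k)/N$. Then $k\leq p_k\leq N$, the differences $m_k=p_k-p_{k-1}$ are positive, and the second difference is $-2/N$. Thus $(\Delta p)_k\leq-\lambda p_k/N^2-m_kG_k$ for $t\geq t_0$. Set
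\[
\phi(t)=\frac1{4t_0}e^{-4\lambda(t-t_0)/N^2},\qquad Z=\phi p-\bfG.
\]
Then $Z(t_0)\geq0$ by Theorem~\ref{thm:main}, and $(\square Z)_k\geq4\phi m_kG_k\geq-4\phi m_kZ_k$. Lemma~\ref{le:max} and reversal give $\gamma\leq N\phi$ for $t\geq t_0$. This proves~\eqref{eq:exp1}, since $e^2/2<4$. It also shows that $\int_{t_0}^\infty\gamma\,dt\leq N/8$.

\emph{Step 2: the sharp exponent.} Take $q_k=\sin(\pi k/N)$. Its second difference is $-\mu q_k$, where $\mu=4\sin^2(\pi/2N)$. We have $\omega=4\mu\lambda$ and $N\mu\leq5$. Further, $|q_k-q_{k-1}|\leq q_1\leq q_k$ for hidden $k$. By~\eqref{eq:second} and Lemma~\ref{le:elliptic},
\[
4(\Delta q)_k\leq(-\omega+24\gamma)q_k.
\]
Lemma~\ref{le:max} now gives, for $t\geq t_0$,
\[
\pm G_k(t)\leq\frac{\gamma(t_0)}{q_1}\exp\left(-\omega(t-t_0)+24\int_{t_0}^t\gamma\,ds\right)q_k.
\]
Since $\omega t_0$ depends only on $N$, Step 1 shows that $\gamma(t)\leq C_N\lambda e^{-\omega t}$ for $t\geq t_0$.

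Let $\delta=N/(16\lambda)$. If $t\geq2t_0$, then $t-\delta\geq t_0$ and $32\,\delta\,\gamma(t-\delta)\leq1$. Lemma~\ref{le:bernstein} gives $\|\dot\ww(t)\|\leq C_N'\lambda^{3/2}e^{-\omega t}$. We integrate and enlarge $C_N$ to obtain~\eqref{eq:exp2}.

\emph{Step 3: optimality.} By the singular value decomposition, $\mathcal{F}_X$ contains direct sums of networks of width one, and the flow acts on each summand separately. Choose the summand with product $\sigma_{\min}(X)$ so that all its moments $g_k(0)$ are positive. Its squared weights $u_k$ have geometric mean $\lambda$, so $u_k\leq\lambda+N\gamma$. Equality holds in~\eqref{eq:second} for $q$, and therefore $4(\Delta q)_k\geq-(\omega+24\gamma)q_k$ on this summand. By Lemma~\ref{le:max} there is $c>0$ such that
\[
g_k(t)\geq c\,q_k\exp\left(-\omega t-24\int_0^\infty\gamma\,ds\right).
\]
The integral is finite by Step 1.
\end{proof}

\section{Other architectures}
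\label{sec:arch}
\subsection{Extremal networks}
We show that Lemma~\ref{le:barrier} is sharp by building networks one neuron at a time.

Let $\Gamma$ be a finite directed graph whose vertices (neurons) lie over the layers of the architecture and whose edges (links) lie over its arrows. Give $\HH_v$ an orthonormal basis $\{\xi_j\}$ indexed by the neurons over $v$. Give each link $\ell:i\to j$ its own channel $W_\ell=\sqrt{f_\ell}\,\xi_j\xi_i^*$, where $f_\ell\geq0$. The moments are then diagonal. Their entries $g_j$ vanish at visible neurons, and the unforced flow reduces to
\begin{equation}
\label{eq:lv}
\dot f_\ell=4f_\ell(g_i-g_j),\qquad g_j=\sum_{\ell\text{ into }j}f_\ell-\sum_{\ell\text{ out of }j}f_\ell\quad(j\text{ hidden}).
\end{equation}
Consider the functions $g_j(t)$ obtained from all such networks and all neurons $j$ over $v$. Let $\AAA_v$ be their closure under locally uniform convergence on $[0,\infty)$. An isolated neuron shows that $0\in\AAA_v$.

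\begin{lemma}
\label{le:glue}
Let $u\to v\to w$ be arrows, with $v$ hidden, and let $p\in\AAA_u$ and $q\in\AAA_w$. Let $(f,\tilde f)$ solve
\begin{equation}
\label{eq:glue}
\dot f=4f(p-g),\qquad\dot{\tilde f}=4\tilde f(g-q),\qquad g=f-\tilde f,
\end{equation}
with nonnegative initial values. Then $g\in\AAA_v$.
\end{lemma}
\begin{proof}
The solution stays nonnegative, and it is global because
\[
\tfrac d{dt}(f+\tilde f)=4fp-4\tilde fq-4g^2\leq4(|p|+|q|)(f+\tilde f).
\]
It depends continuously on $(p,q)$. We may thus assume that $p$ and $q$ are the moments of neurons $i$ and $l$ in networks $\Gamma$ and $\Gamma'$.

Take $M$ disjoint copies of each network and add one neuron $j$ over $v$. Join each copy of $i$ to $j$ by a link with $f_\ell=f/M$. Join $j$ to each copy of $l$ by a link with $f_\ell=\tilde f/M$. By uniqueness, the copies evolve identically under~\eqref{eq:lv}. We obtain a system for $f$, $\tilde f$ and the links of $\Gamma$ and $\Gamma'$ whose size is independent of $M$. The number $M$ enters only through the terms $-f/M$ in $g_i$ and $\tilde f/M$ in $g_l$, when these neurons are hidden. At $1/M=0$ the system consists of the original flows on $\Gamma$ and $\Gamma'$ together with~\eqref{eq:glue}. Continuous dependence on the parameter $1/M$ shows that $g_j\to g$ locally uniformly.
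\end{proof}

\begin{lemma}
\label{le:moves}
Let $u\to v\to w$ be as above, let $a,b\geq0$, and write $s=t+1$. If $a/(4s)\in\AAA_u$ and $b/(4s)\in\AAA_w$, then
\[
\frac{a+1}{4s}\in\AAA_v\qquad\text{and}\qquad\frac{(a+b)/2}{4s}\in\AAA_v.
\]
\end{lemma}
\begin{proof}
Take $p=a/(4s)$ and $q=b/(4s)$ in~\eqref{eq:glue}. One solution is $f=(a+1)/(4s)$, $\tilde f=0$. This proves the first claim.

For the second, let $y=g-(p+q)/2$. Equation~\eqref{eq:glue} gives $f\tilde f=f(0)\tilde f(0)s^{a-b}$ and
\[
\dot y=\big(2(p-q)-4(f+\tilde f)\big)y+p^2-q^2-\tfrac12(\dot p+\dot q).
\]
Choose initial values with $y(0)=0$ and let $\tilde f(0)\to\infty$. Then $f+\tilde f\geq2(f\tilde f)^{1/2}$ tends to infinity uniformly on bounded intervals, while $p$ and $q$ are fixed. By variation of constants, $y\to0$ locally uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arch}]
Put $h^{(0)}=0$. At hidden vertices, let $h^{(r+1)}$ be the right-hand side of~\eqref{eq:bellman} evaluated at $h^{(r)}$. That expression is monotone in $h$. Hence $h^{(r)}$ increases to the least solution $h$ of~\eqref{eq:bellman} with values in $[0,\infty]$.

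By Lemma~\ref{le:moves} and induction, $h_v^{(r)}/(4(t+1))\in\AAA_v$ for every $r$. Any constant that is valid in~\eqref{eq:arch} for unforced networks of finite width is therefore at least $h_v^{(r)}t/(t+1)$ for all $r$ and $t$. It is thus at least $h_v$.

Along an arrow into a hidden vertex, $h$ increases by at least one. So $h=\infty$ on a directed cycle of hidden vertices. If there is no such cycle, list the hidden vertices as $v_1,\ldots,v_m$ so that all arrows between them point forward. The function $v_j\mapsto2^m-2^{m-j}$ solves~\eqref{eq:bellman}, since it has $a_{v_j}\leq2^m-2^{m-j+1}$ and $b_{v_j}\leq2^m$. Thus $h$ is finite, and~\eqref{eq:arch} follows from Lemma~\ref{le:barrier}.
\end{proof}

\begin{remark}
In a ReLU network only the diagonal entries of the moments are conserved by training~\cite{DHL}. The gradient flow of half their sum of squares is exactly~\eqref{eq:lv}, where the $f_\ell$ are the squared entries of the weight matrices. Our construction uses no parallel links. For this neuron-wise balancing flow, the constants $h_v$ are therefore optimal with just one matrix on each arrow.
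\end{remark}

\subsection{A bound by the number of neurons}
In the presence of hidden cycles~\eqref{eq:bellman} has no finite solution. We compare sums of eigenvalues with those of the solution~\eqref{eq:selfsimilar} instead.

\begin{proof}[Proof of Theorem~\ref{thm:systems}]
Let $g_1\geq\cdots\geq g_n$ be the eigenvalues of the direct sum $G$ of the hidden moments. Fix $\theta>1$ and set
\[
\beta_i=\frac{\theta(n+1-i)}{4t},\qquad S_j=\sum_{i\leq j}g_i,\qquad B_j=\sum_{i\leq j}\beta_i.
\]
For small $t$ we have $S_j<B_j$ for $1\leq j\leq n$. Suppose that this first fails at time $t_*$, with $S_j=B_j$. At that time $g_j\geq\beta_j$, and $g_{j+1}\leq\beta_{j+1}$ if $j<n$.

In each layer, including the visible ones, choose an orthonormal eigenbasis for $G_v(t_*)$. Call the combined basis $\{\xi_i\}$, where $\xi_i$ has eigenvalue $g_i$ for $i\leq n$ and the visible vectors have indices $i>n$ and $g_i=0$. Since $\beta_{j+1}\geq0$, we have
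\[
g_i-g_l\geq\frac\theta{4t_*}\quad\text{whenever }i\leq j<l.
\]
Extend each $W_e$ by zero to the sum of all layers and put $f_{il}=\sum_e|\langle\xi_i,W_e\xi_l\rangle|^2$. For $i\leq n$, the definition of the moments and Lemma~\ref{le:heat} give
\[
g_i=\sum_l(f_{il}-f_{li}),\qquad\langle\xi_i,\dot G\xi_i\rangle=4\sum_l(f_{il}+f_{li})(g_l-g_i).
\]
Let $\Pi$ be the projection onto the span of $\xi_1,\ldots,\xi_j$. When we sum over $i\leq j$, the terms with $l\leq j$ cancel in both identities. Hence, at time $t_*$,
\[
\Tr(\Pi\dot G)\leq-\frac\theta{t_*}\sum_{i\leq j<l}(f_{il}+f_{li})\leq-\frac\theta{t_*}S_j<-\frac{B_j}{t_*}=\dot B_j.
\]
On the other hand, $\Tr(\Pi G(t))\leq S_j(t)<B_j(t)$ for $t<t_*$ by Ky Fan's principle, with equality throughout at $t_*$. This is a contradiction. Thus $g_1<\theta n/(4t)$ for all $t$. Let $\theta\to1$ and use reversal.

For optimality, take the solution~\eqref{eq:selfsimilar} with $N=n+1$. Define a system with one input by $B=\sqrt{u_1}\,\xi_1$, $C=0$, $A\xi_k=\sqrt{u_{k+1}}\,\xi_{k+1}$ for $k<n$, and $A\xi_n=0$. Its moment is $\mathrm{diag}(1,\ldots,n)/(4(t+\tau))$, and it solves~\eqref{eq:general} with $F=0$. Now let $\tau\to0$.
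\end{proof}

\section{Discussion: regularization on a fixed time scale}
\subsection{Training with a moment penalty}
Lindsey and Menon propose to view training as a fast regularization followed by slow learning on the balanced manifold~\cite[\S4]{LM}. Our results make the first stage precise for the cost function
\[
E(X)+\frac\kappa2\sum_{k=1}^{N-1}\Tr\,G_k^2.
\]
Its gradient flow is~\eqref{eq:forced} in the time variable $\kappa t$. By Theorem~\ref{thm:main} and Corollary~\ref{cor:kn}, the weights at time $t$ are within $\frac72N^{3/2}(\kappa t)^{-1/2}$ of a balanced network with the same end-to-end matrix. Neither the loss, the widths nor the initial condition appears in this estimate.

\subsection{Two open questions}
The bound on the speed in Theorem~\ref{thm:weights} is optimal in both $N$ and $t$, up to an absolute factor. For the distance to the limit, the solution~\eqref{eq:selfsimilar} shows only that the best constant is at least $\sqrt{N(N-1)/8}$. We do not know its order of growth between $N$ and $N^{3/2}$.

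The extremal networks in Theorem~\ref{thm:arch} use many channels. For the full matrix moments with skip connections and a single matrix on each arrow, the bound~\eqref{eq:arch} still holds, but we do not know whether the best constant grows exponentially with the depth.

\end{document}
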